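# A Counting Proof of Boyd's Shortest Path Theorem and its Extension to Interval Greedoids with Union Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd proved that, for nonnegative weights, the greedy algorithm solves the shortest path problem on local poset greedoids with the union closure property. A short, self-contained proof by double counting is given, using the sets and multipliers of a dual solution due to Szeszlér. The proof does not use the local intersection property, so the theorem holds for all interval greedoids with the union closure property. Under the same hypotheses, one further proposition yields Boyd's minmax theorem and shows that the sorted values of the greedy solution are optimal term by term.

## 0.1 Introduction

Dijkstra's algorithm [Dijkstra 1959] and the matroid greedy algorithm [Edmonds 1971] are instances of one procedure on greedoids. Boyd [1988] defined a shortest path problem that contains both of the corresponding optimization problems. His main result, Theorem 11 of that paper, states that for nonnegative weights the greedy algorithm solves this problem on every local poset greedoid with the union closure property. These structures are now called *local forest greedoids*.

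Boyd derives the theorem from a minmax version, his Theorem 10. That proof passes through an auxiliary algorithm, the case of antimatroids, a theorem of Schmidt [1985] on the orderings of paths, and a study of antipaths. It ends by exchanging one element of an optimal set and following the effect on every path. Szeszlér [2021, Theorem 16] gave a shorter exchange proof, for a more general class of objective functions than the one treated here.

The proof below makes no exchanges and needs no structure theory of paths. Regard the value of the $i$th greedy element as the time at which it is chosen, and call an element available while it could be added to the greedy set. No element stays available for longer than its weight. On the other hand, while the greedy set has $i$ elements, all but at most $i$ of the paths of any competing solution contain an available element. Summing over time gives the theorem.

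The closest earlier work is Section 4 of Szeszlér [2021], which uses Boyd's theorem to prove a polyhedral result. The sets $\Gamma_i$ and multipliers $\delta_i$ below are those of the dual solution in his Theorem 8, and for local forest greedoids Proposition 3 below is contained in his Claim 4. Combined with weak duality, that section would itself yield Boyd's theorem for bases. That route, however, requires Schmidt's theorem, an exact description of the greedy paths, shadow vectors, local supermodularity, and a rank inequality derived from it. The contribution here is to replace this apparatus by two arguments of a few lines each, which also make one of Boyd's hypotheses unnecessary. The underlying summation by levels is familiar from matroids [Edmonds 1971].

Section 2 gives the definitions. Section 3 proves two facts about interval greedoids, and Section 4 completes the proof of the main theorem. The remaining results are supplements: Section 5 treats the minmax problem, and Section 6 recovers Boyd's other two sufficient conditions. No result from the literature is used in any proof.

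## 0.2 Preliminary Definitions

Let $E$ be a finite set and let $\mathcal F\subseteq 2^E$. Members of $\mathcal F$ are *feasible*. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X-\{e\}$.

**Definition:** $(E,\mathcal F)$ is a *greedoid* if $\emptyset\in\mathcal F$ and, whenever $X,Y\in\mathcal F$ and $|Y|>|X|$, the set $Y$ meets
$$\Gamma(X)=\{e\in E-X: X+e\in\mathcal F\}.$$

Repeated use of this axiom *augments $X$ from $Y$* to a feasible subset of $X\cup Y$ of size $|Y|$. In particular, every feasible set can be ordered as a *feasible word*, one whose prefixes are all feasible.

A *basis* of $S\subseteq E$ is a largest feasible subset of $S$, and its size is the *rank* $\rho(S)$. The *rank closure* of $S$ is $\sigma(S)=\{e:\rho(S+e)=\rho(S)\}$. For feasible $X$ we have $\sigma(X)=E-\Gamma(X)$.

**Definition:** An *interval greedoid* is a greedoid with the *local union property*: any union of feasible subsets of a feasible set is feasible. A *local poset greedoid* also has the *local intersection property*: any two feasible subsets of a feasible set have a feasible intersection.

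**Definition:** A greedoid has the *union closure property* if $\sigma(X)\cap\sigma(Y)\subseteq\sigma(X\cup Y)$ whenever $X$, $Y$ and $X\cup Y$ are feasible.

Boyd states this inclusion without the feasibility restriction, so his hypothesis implies ours. Taking complements gives $\Gamma(X\cup Y)\subseteq\Gamma(X)\cup\Gamma(Y)$. In an interval greedoid with the union closure property it follows by induction that
$$\Gamma(R_0\cup\dots\cup R_n)\subseteq\Gamma(R_0)\cup\dots\cup\Gamma(R_n)\tag{1}$$
for feasible sets $R_0,\dots,R_n$ with a feasible union, since all the partial unions are then feasible.

Throughout, $w:E\to\mathbf R$ is a nonnegative weight function and $w(S)=\sum_{e\in S}w(e)$.

**Definition:** Let $z\in Z\in\mathcal F$. A *support* for $z$ in $Z$ is a feasible set $R$ with $z\in R\subseteq Z$. The *value* $v(z,Z)$ is the least weight of such a support. Put
$$W(Z)=\sum_{z\in Z}v(z,Z),\qquad M(Z)=\max_{z\in Z}v(z,Z),$$
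with $W(\emptyset)=M(\emptyset)=0$. The *shortest path problem* is to minimize $W$ over the feasible sets of a given size $k$. The *minmax path problem* is the same problem for $M$.

**Definition:** The *greedy algorithm* for $f\in\{W,M\}$ starts with $X=\emptyset$. While $\Gamma(X)\ne\emptyset$, it adds to $X$ an element $e\in\Gamma(X)$ minimizing $f(X+e)$. Ties are broken arbitrarily.

By augmentation, the algorithm makes exactly $m=\rho(E)$ choices. Fix any word $x_1\dots x_m$ that it generates for either objective. Put $X_0=\emptyset$ and $d_0=0$, and for $1\le i\le m$ put
$$X_i=\{x_1,\dots,x_i\},\qquad \Gamma_i=\Gamma(X_{i-1}),\qquad d_i=v(x_i,X_i),\qquad \delta_i=d_i-d_{i-1}.$$
Thus $\Gamma_i$ is the set of elements available at step $i$.

## 0.3 Properties of Interval Greedoids

The first proposition is the usual invariant of Dijkstra's algorithm. Its last sentence corresponds to Theorem 5 of Boyd [1988].

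**Proposition 1:** In an interval greedoid, for $1\le i\le m$,
$$v(z,Z)\ge d_i\qquad\text{whenever } X_{i-1}\subseteq Z\in\mathcal F\text{ and } z\in Z-X_{i-1}.\tag{2}$$
Consequently $0\le d_1\le\dots\le d_m$, and $v(x_i,X_k)=d_i$ for $i\le k$.

**Proof:** We use induction on $i$. Let $e\in\Gamma_i$ and $Z=X_{i-1}+e$. For each $h<i$, the induction hypothesis gives $v(e,Z)\ge d_h$ and $v(x_h,Z)\ge d_h$. The latter is an equality because $X_h\subseteq Z$. Hence $W(Z)=d_1+\dots+d_{i-1}+v(e,Z)$ and $M(Z)=v(e,Z)$. For either objective, the greedy choice therefore gives
$$d_i=\min_{e\in\Gamma_i}v(e,X_{i-1}+e).$$

Now take any $Z$ and $z$ as in (2), and any support $R$ for $z$ in $Z$. Order $R$ as a feasible word, and let $R'$ be the prefix ending at the first element $e$ outside $X_{i-1}$. By local union, $X_{i-1}\cup R'=X_{i-1}+e$ is feasible. So $w(R)\ge w(R')\ge v(e,X_{i-1}+e)\ge d_i$, which proves (2).

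For the last sentence, apply (2) to $(z,Z)=(x_{i+1},X_{i+1})$ and to $(z,Z)=(x_i,X_k)$, noting that $X_i\subseteq X_k$. □

**Proposition 2:** In an interval greedoid, let $Y$ be a feasible set of size $k$, and for each $y\in Y$ let $P_y$ be a support for $y$ in $Y$. If $1\le i\le k$, then $P_y$ meets $\Gamma_i$ for at least $k-i+1$ elements $y$.

**Proof:** The union $U$ of the sets $P_y$ that miss $\Gamma_i$ is feasible by local union. Since $U$ misses $\Gamma(X_{i-1})$, the greedoid axiom gives $|U|\le i-1$. Every $y$ for which $P_y$ misses $\Gamma_i$ lies in $U$. □

## 0.4 Union Closure and the Shortest Path Problem

The main theorem is stated next. Boyd's Theorem 11 is the special case of local poset greedoids.

**Theorem 1:** Let $(E,\mathcal F)$ be an interval greedoid with the union closure property, and let $w$ be nonnegative. Then the greedy algorithm solves the shortest path problem: $W(X_k)\le W(Y)$ for every $k$ and every feasible set $Y$ of size $k$.

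Union closure enters only through the following bound on how long an element can remain available.

**Proposition 3:** Under the hypotheses of Theorem 1, every $e\in E$ satisfies
$$\sum_{i:\,e\in\Gamma_i}\delta_i\le w(e).$$

**Proof:** We may assume that $e$ lies in some $\Gamma_i$. Let $a$ and $b$ be the first and last such indices. The set $X_{a-1}$ is a union of feasible sets of weight at most $d_{a-1}$, namely $\emptyset$ and a minimum weight support for $x_h$ in $X_h$ for each $h<a$. By (1), $R+e$ is feasible for one of these sets $R$. Then $R+e$ is a support for $e$ in $X_{b-1}+e$, so (2) gives $d_b\le d_{a-1}+w(e)$. Since every $\delta_i$ is nonnegative, the sum is at most $\delta_a+\dots+\delta_b=d_b-d_{a-1}\le w(e)$. □

**Proof of Theorem 1:** Summing Proposition 3 over the elements of any set $P$ gives
$$w(P)\ge\sum_{i:\,P\cap\Gamma_i\ne\emptyset}\delta_i.\tag{3}$$
For each $y\in Y$, apply (3) to a minimum weight support $P_y$ for $y$ in $Y$, and add the inequalities. By Proposition 2, each $\delta_i$ with $i\le k$ is counted at least $k-i+1$ times. Therefore
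$$W(Y)=\sum_{y\in Y}w(P_y)\ \ge\ \sum_{i=1}^k(k-i+1)\,\delta_i=\sum_{i=1}^k d_i=W(X_k).\qquad\square$$

## 0.5 The Minmax Path Problem

The same count gives a stronger conclusion, which contains Boyd's Theorem 10.

**Theorem 2:** Let $(E,\mathcal F)$ be an interval greedoid with the union closure property, and let $w$ be nonnegative. If $Y$ is a feasible set of size $k$ and $1\le j\le k$, then the $j$th smallest of the $k$ values $v(y,Y)$ is at least $d_j$. In particular $M(Y)\ge d_k=M(X_k)$, so the greedy algorithm solves the minmax path problem.

The additional ingredient is a form of the known fact that, in an interval greedoid, all bases of a set have the same contraction (see Saliola and Thomas [2009, Proposition 2.6.1]). We prove it directly.

**Proposition 4:** In an interval greedoid, let $A$, $Z$ and $P$ be feasible, with $A\subseteq Z$. If $P$ misses $\Gamma(A)$, then $P$ misses $Z-A$.

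**Proof:** Put $S=A\cup P$ and $T=Z-A$. Since $S$ misses $\Gamma(A)$, the set $A$ is a basis of $S$. Call a basis $B$ of $S$ *good* if $B\cup T$ is a feasible set of size $|Z|$. Then $A$ is good, and every good basis misses $T$ because $|B|+|T|=|Z|$. It therefore suffices to show that every feasible $Q\subseteq S$ lies in a good basis.

We use induction on $|Q|$, the case $Q=\emptyset$ being clear. Choose $c\in Q$ with $Q-c$ feasible, and a good basis $B\supseteq Q-c$. We may assume $c\notin B$. Augment $Q$ from $B$ to a basis $B'=B-b+c$ of $S$, where $b\in B$. Then augment $B'$ from $B\cup T$ to a feasible set $Z'\subseteq(B'\cup T)+b$ of size $|Z|$.

If $b\in Z'$, local union makes $B\cup B'=B+c$ a feasible subset of $S$ larger than a basis, which is impossible. Hence $Z'\subseteq B'\cup T$. Comparing sizes gives equality, so $B'$ is a good basis containing $Q$. □

**Proof of Theorem 2:** We first show that
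$$w(P)\ge d_j\qquad\text{for every feasible }P\text{ that meets }\Gamma_j.\tag{4}$$
Let $e\in P\cap\Gamma_j$. For each $i\le j$, Proposition 4 with $A=X_{i-1}$ and $Z=X_{j-1}+e$ shows that $P$ meets $\Gamma_i$. So (3) gives $w(P)\ge\delta_1+\dots+\delta_j=d_j$.

Now apply Proposition 2 to minimum weight supports in $Y$. By (4), at least $k-j+1$ elements $y\in Y$ satisfy $v(y,Y)\ge d_j$, as required. □

## 0.6 The Union and Intersection Properties

Boyd's other two sufficient conditions for the shortest path problem give (4) at once. The following result contains his Theorems 6, 7 and 9.

**Theorem 3:** Let $(E,\mathcal F)$ be an interval greedoid in which $\mathcal F$ is closed under unions or closed under intersections, and let $w$ be nonnegative. Then the conclusions of Theorems 1 and 2 hold.

**Proof:** Let $P$ be feasible and let $e\in P\cap\Gamma_j$. Put $Z=X_{j-1}\cup P$ in the first case and $Z=X_{j-1}+e$ in the second. In both cases $Z$ is feasible and $P\cap Z$ is a support for $e$ in $Z$. By (2), $w(P)\ge v(e,Z)\ge d_j$, so (4) holds. The last paragraph of the proof of Theorem 2 now applies unchanged, and summing its conclusion over $j$ gives $W(Y)\ge W(X_k)$. □

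## 0.7 Conclusions

Boyd's theorem rests on three short facts: greedy values are nondecreasing and final, few supports can avoid the available elements, and no element stays available for longer than its weight. The first two need only local union. The third also uses union closure.

Dropping local intersection enlarges the class of greedoids covered. Let $E=\{a,b,p,q\}$, and let the feasible sets be those containing at most one of $p$ and $q$, except for $\{p\}$ and $\{q\}$. This is an interval greedoid. To check union closure, take two incomparable feasible sets with a feasible union. Either one of them is $\{a\}$ or $\{b\}$, to which any other element can be added, or their union has three elements and cannot be augmented. Theorems 1 and 2 therefore apply. However, neither $\{a,p\}\cap\{b,p\}$ nor $\{a,p\}\cup\{a,q\}$ is feasible, while $\{a,b,p\}$ is, so none of Boyd's three sufficient conditions holds.

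Union closure cannot be dropped in the same way: Szeszlér [2021, Section 3] gives a local poset greedoid on four elements on which the greedy algorithm fails. Boyd's question of finding conditions that are both necessary and sufficient is not settled here.
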